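\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\eps}{\bm{\epsilon}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Balancedness Dynamics of\\ Sharpness-Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-aware minimization (SAM) changes the difference between the squared norms of two factors, a quantity that gradient flow conserves. Li, Zhang and He (2024) determined the rate of change up to an error $\cO(\rho^2L)$, where $\rho$ is the perturbation radius and $L$ is the smoothness constant of the loss. We give a shorter proof, which needs no expansion in $\rho$. Perturbing neither, one, or both factors gives four products, and these form a quadrilateral with sides of length $\cO(\rho)$. The error is at most $L$ times the product of its two diagonals. This one observation proves both the non-overparametrized and the overparametrized theorem, with explicit bounds for every radius. It also covers multi-layer low-rank adapters.
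\end{abstract}

\section{Introduction}

Sharpness-aware minimization (SAM) descends along a gradient evaluated at a perturbed copy of the parameters \citep{foret2021}. \citet{li2024} studied its implicit regularization when the loss depends on two variables only through their product. They distinguish a non-overparametrized (NOP) and an overparametrized (OP) problem,
\begin{equation}\label{eq.prob}
\textbf{NOP:}~~\min_{\x,\y}\mathbb{E}_\xi\big[f^\xi(\x\y^\top)\big],
\qquad
\textbf{OP:}~~\min_{\x,\y}\mathbb{E}_\xi\big[f^\xi(\x^\top\y)\big],
\end{equation}
and track the \emph{balancedness} $\cB_t:=\frac12(\|\x_t\|^2-\|\y_t\|^2)$. Their main result (Theorem 2 there) says that on NOP the derivative of $\cB_t$ is an explicit drift of order $\rho$ plus a remainder $\cO(\rho^2L)$. Their Theorem 3 is the counterpart for OP, where the remainder is proportional to $|\cB_t|$.

The original proof is a direct calculation. It substitutes the normalized perturbation into the equations of motion, separates two error terms, expands the perturbed product in powers of $\rho$, and estimates each resulting term against the normalization. The calculation is then repeated for OP and for several layers. This raises a question: \emph{is there one reason, visible without these calculations, for the remainder to be small?}

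We find such a reason by leaving the perturbed factors $\tilde\x,\tilde\y$ unexpanded. The true derivative and the claimed drift are both inner products with the \emph{same} matrix, $\tilde\x\y^\top-\x\tilde\y^\top$. One pairs it with the gradient of the loss at $\tilde\x\tilde\y^\top$, and the other with the gradient at $\x\y^\top$. All four products are within $\cO(\rho)$ of each other, so the difference is $\cO(\rho^2L)$. Our contributions are as follows.

\begin{itemize}
\item \textbf{A shorter proof.} The remainder bound takes two lines of the chain rule, Cauchy--Schwarz, and the triangle inequality. Neither the direction of the perturbation nor its normalizing factor enters the estimate.
\item \textbf{One argument for both problems.} The same lemma gives NOP, OP and multi-layer adapters. The extra factor $|\cB_t|$ in OP comes from the length of one diagonal.
\end{itemize}

\textbf{Notation.} We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, which for matrices are the Frobenius ones. The index $t$ is dropped when time is fixed.

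\subsection{Related Work}

\textbf{Conservation laws.} Gradient flow preserves balancedness \citep{arora2018,du2018}, and \citet{kunin2021} explain such laws through symmetries of the loss. The usual proof of conservation is the case of our argument in which the quadrilateral collapses to a point.

\textbf{Norm dynamics of SAM.} The closest work is \citet{li2024}. Apart from the explicit constants, the theorems below are theirs. So are the idea of comparing the two gradients of the outer loss through smoothness, and the scalar inequality \eqref{eq.scalar}. What we add is the reading of the remainder through two diagonals, which replaces their term-by-term estimates. \citet{cao2025} extend the drift formula to multilinear models with any number of factors. We do not reprove that extension, and our comparison of proof steps is with \citet{li2024}. The implicit bias of SAM on diagonal linear networks is studied by \citet{andriushchenko2022} and \citet{moon2026}.

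\section{Preliminaries}

This section fixes the setting and states the one lemma that we need. All proofs are in the appendix; Apdx.~\ref{apdx.lemma} and \ref{apdx.nop} make up the whole proof of the main theorem.

\subsection{Recap of SAM}

Write $\x*\y$ for $\x\y^\top$ in NOP and for $\x^\top\y$ in OP. Either product is bilinear and satisfies $\|\x*\y\|\le\|\x\|\|\y\|$. Let $f_t$ be the minibatch loss at time $t$, and let $\g=(\g_\x,\g_\y)$ be the gradient of $f_t(\x*\y)$ in $(\x,\y)$. By the chain rule, for all $\ba$ and $\bb$,
\begin{equation}\label{eq.chain}
\ip{\g_\x}{\ba}=\ip{\nabla f_t(\x*\y)}{\ba*\y},
\qquad
\ip{\g_\y}{\bb}=\ip{\nabla f_t(\x*\y)}{\x*\bb}.
\end{equation}
SAM forms the perturbation $\eps=(\eps_\x,\eps_\y)=\rho\,\g/\|\g\|$ and evaluates the gradient $(\g_{\tilde\x},\g_{\tilde\y})$ of the same loss at $(\tilde\x,\tilde\y):=(\x+\eps_\x,\y+\eps_\y)$. As in \citet{li2024}, its limiting flow for vanishing step size is
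\begin{equation}\label{eq.flow}
\frac{\td\x}{\td t}=-\g_{\tilde\x},\qquad \frac{\td\y}{\td t}=-\g_{\tilde\y}.
\end{equation}
Our statements hold at each time at which \eqref{eq.flow} holds, whatever the minibatch.

\subsection{Assumptions}

We keep the hypotheses of \citet{li2024}. SAM is well defined, that is $\g\ne\mathbf 0$, and the outer loss is smooth.

\begin{assumption}\label{as.smooth}
Every $f^\xi$, and hence every minibatch average $f_t$, has an $L$-Lipschitz gradient.
\end{assumption}

They also assume that the trajectory stays bounded, and absorb its size into $\cO(\cdot)$. We display this dependence through
\[
R_t:=\max\{\|\x_t\|,\|\y_t\|,\|\tilde\x_t\|,\|\tilde\y_t\|\}\le\max\{\|\x_t\|,\|\y_t\|\}+\rho .
\]

\subsection{Prelude on the Two Diagonals}

Perturbing one factor at a time traces out a quadrilateral in the domain of $f_t$:
\begin{equation}\label{eq.quad}
\begin{array}{ccc}
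\V:=\x*\tilde\y & \xrightarrow{\quad\eps_\x*\tilde\y\quad} & \tilde\W:=\tilde\x*\tilde\y\\[4pt]
{\scriptstyle \x*\eps_\y}\Big\uparrow & & \Big\uparrow{\scriptstyle \tilde\x*\eps_\y}\\[4pt]
\W:=\x*\y & \xrightarrow{\quad\eps_\x*\y\quad} & \U:=\tilde\x*\y
\end{array}
\end{equation}
Each arrow is labeled by the difference of its endpoints.

\begin{lemma}[Two diagonals]\label{lem.diag}
Under Assumption \ref{as.smooth}, the flow \eqref{eq.flow} with any perturbation $\|\eps\|\le\rho$ satisfies
\[
\frac{\td\cB}{\td t}=\ip{\g_\x}{\eps_\x}-\ip{\g_\y}{\eps_\y}+\cA,
\qquad
|\cA|\le L\,\|\tilde\W-\W\|\,\|\U-\V\| .
\]
Both diagonals, $\|\tilde\W-\W\|$ and $\|\U-\V\|$, are at most $2\rho R$.
\end{lemma}

The diagonal $\tilde\W-\W$ controls how much the perturbation changes $\nabla f_t$. The diagonal $\U-\V$ is the only direction of $\nabla f_t$ that affects balancedness.

\section{SAM for Non-Overparametrized Problems}

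Inserting SAM's perturbation into Lemma \ref{lem.diag} gives the main theorem.

\begin{theorem}[{\citealp[Theorem 2]{li2024}}]\label{thm.nop}
Let Assumption \ref{as.smooth} hold and let $\rho>0$. Along the limiting flow of SAM on NOP,
\begin{equation}\label{eq.nop}
\frac{\td\cB_t}{\td t}=\rho\,\frac{\|\g_{\x_t}\|^2-\|\g_{\y_t}\|^2}{\sqrt{\|\g_{\x_t}\|^2+\|\g_{\y_t}\|^2}}+\cA_t,
\qquad |\cA_t|\le4\rho^2LR_t^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq.nop-speed}
\rho\,\big|\|\g_{\x_t}\|-\|\g_{\y_t}\|\big|-4\rho^2LR_t^2
\le\Big|\frac{\td\cB_t}{\td t}\Big|
\le\rho\sqrt{\big|\|\g_{\x_t}\|^2-\|\g_{\y_t}\|^2\big|}+4\rho^2LR_t^2 .
\end{equation}
\end{theorem}

If $\|\x_t\|,\|\y_t\|\le M$ and $\rho\le1$, the error is at most $4(M+1)^2\rho^2L$. This is the original $\cO(\rho^2L)$ statement. The constant does not depend on the dimensions, the batch size, or the size of the gradient.

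\textbf{The best constant.} If Ptolemy's inequality replaces the triangle inequality in \eqref{eq.quad}, the constant $4$ improves to $1$, which is optimal; see Apdx.~\ref{apdx.sharp}. This refinement is not needed for the theorem.

\textbf{Extension to LoRA.} Low-rank adapters \citep{hu2022} have a pair of matrix factors in each layer. The list of their products is again bilinear, so the proof applies unchanged to the total balancedness. Apdx.~\ref{apdx.lora} gives the layer-wise form, which recovers Theorem 5 of \citet{li2024}.

\section{SAM for Overparametrized Problems}

For OP, the diagonal $\U-\V$ is a scalar multiple of $\cB_t$, so the same lemma gives a remainder that vanishes at balance. Let $N_t:=\sqrt{\|\x_t\|^2+\|\y_t\|^2}$ and $\cC_t:=|\|\x_t\|-\|\y_t\||$, and abbreviate $f_t'(\x_t^\top\y_t)$ to $f_t'$.

\begin{theorem}[{\citealp[Theorem 3 and Lemma 2]{li2024}}]\label{thm.op}
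Let Assumption \ref{as.smooth} hold, let $\rho>0$, and put $\kappa_t:=4R_t/N_t$. Along the limiting flow of SAM on OP,
\begin{equation}\label{eq.op}
\frac{\td\cB_t}{\td t}=-\frac{2\rho|f_t'|}{N_t}\,\cB_t+\cA_t,
\qquad |\cA_t|\le\kappa_t\rho^2L|\cB_t| .
\end{equation}
The magnitude $|\cB_t|$ decreases whenever $|f_t'|\,\cC_t>\kappa_t\rho L|\cB_t|$, and
\begin{equation}\label{eq.op-speed}
\rho|f_t'|\,\cC_t-\kappa_t\rho^2L|\cB_t|
\le\Big|\frac{\td\cB_t}{\td t}\Big|
\le\rho|f_t'|\sqrt{2|\cB_t|}+\kappa_t\rho^2L|\cB_t| .
\end{equation}
\end{theorem}

Since $\kappa_t\le4(1+\rho/N_t)$, the error is $\cO(\rho^2L|\cB_t|)$ when $\rho=\cO(N_t)$. The original proof takes $\rho$ small in the same sense, when it absorbs $\rho^2/2$ into $\cO(\rho N_t)$. Apdx.~\ref{apdx.small} shows that the dependence on $\rho/N_t$ cannot be removed.

\textbf{Extension to $m$-sharpness.} This variant averages the SAM velocities of $m$ sub-batch losses $f_{t,1},\dots,f_{t,m}$. The derivative of $\cB_t$ is linear in the velocity. Hence \eqref{eq.op} holds with $\frac1m\sum_i|f_{t,i}'|$ in place of $|f_t'|$ and with $\kappa_t$ averaged over the sub-batches. This recovers Lemma 3 of \citet{li2024}.

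\section{Discussions}

The balancedness dynamics of SAM follow from one inequality: the remainder is at most $L$ times the product of the diagonals of \eqref{eq.quad}. Bounding both diagonals gives NOP. Bounding one and evaluating the other gives OP.

\textbf{Limitations and future directions.} Like the original theorems, these are statements about the instantaneous rate along the limiting flow. They do not by themselves prove that $\cB_t$ converges, and they do not treat finite step sizes. Lemma \ref{lem.diag} allows any perturbation, so it may be useful for variants of SAM that choose the ascent direction differently.

\appendix

\section{Proofs for NOP}

\subsection{Proof of Lemma \ref{lem.diag}}\label{apdx.lemma}

\begin{proof}
The chain rule \eqref{eq.chain}, applied at $(\tilde\x,\tilde\y)$ and at $(\x,\y)$, gives
\begin{align}
\frac{\td\cB}{\td t}=\ip{\g_{\tilde\y}}{\y}-\ip{\g_{\tilde\x}}{\x}&=\ip{\nabla f_t(\tilde\W)}{\U-\V},\label{eq.true}\\
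\ip{\g_\x}{\tilde\x-\x}-\ip{\g_\y}{\tilde\y-\y}&=\ip{\nabla f_t(\W)}{\U-\V}.\label{eq.drift}
\end{align}
Their difference is $\cA$, so Cauchy--Schwarz and Assumption \ref{as.smooth} give $|\cA|\le L\|\tilde\W-\W\|\|\U-\V\|$. Each side of \eqref{eq.quad} has length at most $\rho R$, so each diagonal has length at most $2\rho R$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.nop}}\label{apdx.nop}

\begin{proof}
Lemma \ref{lem.diag} with $\eps=\rho\,\g/\|\g\|$ is \eqref{eq.nop}. For $p=\|\g_\x\|$ and $q=\|\g_\y\|$, the inequalities $\sqrt{|p^2-q^2|}\le\sqrt{p^2+q^2}\le p+q$ give
\begin{equation}\label{eq.scalar}
|p-q|\le\frac{|p^2-q^2|}{\sqrt{p^2+q^2}}\le\sqrt{|p^2-q^2|}.
\end{equation}
Together with \eqref{eq.nop}, this yields \eqref{eq.nop-speed}.
\end{proof}

\subsection{The Best Constant}\label{apdx.sharp}

Ptolemy's inequality states that, for any quadrilateral in a Euclidean space, the product of the diagonals is at most the sum of the products of opposite sides. For \eqref{eq.quad} it gives
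\[
\|\tilde\W-\W\|\|\U-\V\|
\le\|\eps_\x*\y\|\|\eps_\x*\tilde\y\|+\|\x*\eps_\y\|\|\tilde\x*\eps_\y\|
\le R^2\big(\|\eps_\x\|^2+\|\eps_\y\|^2\big).
\]
Hence $|\cA|\le\rho^2LR^2$. For equality, take scalar factors $(x,y)=(r,0)$ with $r\ge\rho$, and $f_t(w)=w+Lw^2/2$. Then $(\tilde x,\tilde y)=(r,\rho)$ and $R=r$. The corners are $W=U=0$ and $\tilde W=V=r\rho$, so \eqref{eq.true} and \eqref{eq.drift} give $\cA=-\rho^2Lr^2$.

\subsection{Extension to LoRA}\label{apdx.lora}

Let $\x=(\x_l)_{l=1}^D$ and $\y=(\y_l)_{l=1}^D$ be lists of matrices, and put $\x*\y:=(\x_l\y_l^\top)_{l=1}^D$. Let $R$ now be the largest norm of a single factor $\x_l,\y_l,\tilde\x_l,\tilde\y_l$. The sides of \eqref{eq.quad} are still at most $\rho R$. Write $\G=\nabla f_t(\W)$, $\tilde\G=\nabla f_t(\tilde\W)$ and $\cB_l=\frac12(\|\x_l\|^2-\|\y_l\|^2)$. The chain rule \eqref{eq.chain} holds in each layer, and hence so do \eqref{eq.true} and \eqref{eq.drift}. Thus
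\[
\frac{\td\cB_l}{\td t}=\rho\,\frac{\|\g_{\x_l}\|^2-\|\g_{\y_l}\|^2}{\|\g\|}+\cA_l,
\qquad
\cA_l=\ip{\tilde\G_l-\G_l}{\U_l-\V_l}.
\]
By Cauchy--Schwarz, $\sum_l|\cA_l|\le\|\tilde\G-\G\|\|\U-\V\|\le4\rho^2LR^2$. This bounds both the remainder of each layer and that of their sum. \citet{li2024} use the block-wise bound $\|\tilde\G_l-\G_l\|\le\hat L\|\tilde\W_l-\W_l\|$ instead of Assumption \ref{as.smooth}. Squaring it and summing over $l$ gives the same conclusion with $\hat L$ in place of $L$.

\section{Proofs for OP}

\subsection{Proof of Theorem \ref{thm.op}}

\begin{proof}
Here $\g=f_t'\cdot(\y,\x)$, so $\eps=\rho u\,(\y,\x)$ with $u=\operatorname{sgn}(f_t')/N$. Therefore
\[
\U-\V=\eps_\x^\top\y-\x^\top\eps_\y=-2\rho u\,\cB .
\]
The drift \eqref{eq.drift} is then $-2\rho|f_t'|\cB/N$, and Lemma \ref{lem.diag} gives $|\cA|\le L\cdot2\rho R\cdot2\rho|\cB|/N$. This is \eqref{eq.op}.

Inequality \eqref{eq.scalar} with $p=\|\x\|$ and $q=\|\y\|$ reads $\cC\le2|\cB|/N\le\sqrt{2|\cB|}$, which gives \eqref{eq.op-speed}. Finally, if $|f_t'|\,\cC>\kappa\rho L|\cB|$, then the drift is larger than $\cA$ in magnitude. Its sign is opposite to that of $\cB$, so $\td|\cB|/\td t<0$.
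\end{proof}

\subsection{Dependence on the Radius}\label{apdx.small}

Take scalar factors $(x,y)=(2s,s)$ with $s>0$, and $f_t(w)=w+Lw^2/2$. Then $N=\sqrt5\,s$, $\tilde W-W=\rho N+2\rho^2/5$ and $U-V=-2\rho\cB/N$. By \eqref{eq.true} and \eqref{eq.drift},
\[
\cA=-2\Big(1+\frac{2\rho}{5N}\Big)\rho^2L\,\cB .
\]
So any coefficient that replaces $\kappa_t$ in \eqref{eq.op} must grow linearly in $\rho/N_t$ on this example.

\end{document}
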